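\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}

\title{Convergence Conditions Independent of Image Size and Step Sizes
for Second Order TV Restoration of Combined Cyclic and Vector Space Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cyclic proximal point algorithm of Bergmann and Weinmann for second
order total variation denoising and inpainting of images with values in
$(\Sp^1)^m\times\R^n$. Their theorem gives convergence to a global minimizer if
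neighboring phases are close, the step sizes have small $\ell^2$ norm, and the
largest regularization parameter $p$ times a sum of phase differences over the
whole image is small. We show that a condition of the first kind suffices, for
all step sizes that are square summable but not summable. For denoising, it is
enough that neighboring phases differ by at most $\exp(-C(1+p)^2)$ and that the
initial phases are this close to the data, whatever the size of the image. The
order $p^2$ of the exponent is optimal in this statement. For inpainting with
positive horizontal and vertical first order parameters, we obtain a threshold
for the phase differences of the initial image that is again independent of the
image size. It depends on the parameters, the distance to the known pixels and
the differences of the linear components. A third threshold depends only on the
size of the largest hole in the noiseless model, and only on the number of
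pixels in the noisy model.
\end{abstract}

\section{Introduction}

Total variation (TV) regularization, introduced by Rudin, Osher and
Fatemi~\cite{ROF}, removes noise from an image while keeping its edges. Second
order terms are commonly added to counteract staircasing~\cite{CL}, and the same
regularizers serve to fill in missing pixels. For vector space data the resulting
functionals are convex. Convexity is lost when some channels are angles, as with
the hue of a color image or the phase of an interferogram. An iterative method
may then end in a local minimizer.

For cyclic data, Cremers and Strekalovskiy~\cite{CS} proved NP-hardness results
and proposed a convex relaxation. Other relaxations appear in~\cite{Con,BB}, and
an exact solver for univariate signals with an $\ell^1$ data term in~\cite{SWU}.
The cyclic proximal point algorithm (CPPA) of Bertsekas~\cite{Ber} and
Ba\v c\'ak~\cite{Bac} was applied to manifold-valued TV in~\cite{WDS} and to
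higher order models in~\cite{BBSW,BHSW}; see the survey~\cite{HW}. Its general
convergence theory concerns convex functionals on Hadamard spaces, which excludes
the circle. Iteratively reweighted least squares has also been analyzed for data
in a hemisphere~\cite{GS}. Recent convergence results for subgradient methods on
semialgebraic functions, such as~\cite{ChS}, need no convexity, but they do not
give global optimality.

The work closest to ours is that of Bergmann, Laus, Steidl and
Weinmann~\cite{BLSW} on denoising in $\Sp^1$ and its extension by Bergmann and
Weinmann~\cite{BW} to denoising and inpainting in $(\Sp^1)^m\times\R^n$. To our
knowledge, \cite[Theorem~3.14]{BW} is still the strongest statement on
convergence of this algorithm to a global minimizer of these models. Besides a
suitable initialization, it assumes that
\begin{itemize}
\item[(A)] the phase differences of neighboring known pixels are small;
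\item[(B)] the \emph{sum} of these differences over the image, multiplied by the
largest regularization parameter $p$, is small;
\item[(C)] the sequence $\lambda$ of step sizes has small $\ell^2$ norm.
\end{itemize}
For fixed $p$, condition (B) excludes every nonconstant phase ramp once the image
is large enough. Condition (C), as quantified in~\cite{BW}, forces
$\|\lambda\|_2<1/500$, whereas the experiments there use $\lambda_k=\pi/(2k)$.

\paragraph{Contributions.}
Theorem~\ref{thm:main} proves convergence to a global minimizer without (B) and
(C). The step sizes are arbitrary in $\ell^2\setminus\ell^1$, and neighboring
phases are required to differ by at most a threshold $\delta$. For denoising,
started with phases within $\delta$ of the data, we can take
$\delta=\exp(-C(1+p)^2)$ with an absolute constant $C$. For inpainting, the
condition is imposed on the initial extension of the data. If the horizontal and
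vertical first order parameters are positive, $\delta$ depends only on the
parameters, the largest distance to a known pixel, and the largest neighbor
difference of the linear components. For arbitrary parameters and linear
components, $\delta$ can be chosen to depend only on the size of the largest hole
(noiseless model) or on the number of pixels (noisy model).

Theorem~\ref{thm:sharp} shows that the exponent $p^2$ in the denoising result is
optimal, already in $\Sp^1\times\R$. The example starts the algorithm with phases
close to the data, but with a different linear component.

The constants in Theorem~\ref{thm:main} are not optimized, and for inpainting we
make no numerical comparison with those of~\cite{BW}. For denoising,
Proposition~\ref{prop:explicit} gives an explicit criterion which contains the
result of~\cite{BW} including its constants. It also applies to data with phase
vortices.

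The comparison with an unwrapped convex problem is taken from~\cite{BLSW,BW}.
What we add are maximum norm bounds for the iterates and the global minimizers.
Pointwise results for scalar first order TV can be found in~\cite{CG,Zha}, but
second order terms do not obey a maximum principle. We use energy estimates with
the classical logarithmic cutoff of planar potential theory instead. The
parameter-free threshold rests on a boundedness principle for successive
projections due to Aharoni, Duchet and Wajnryb~\cite{ADW} and
Meshulam~\cite{Mes}.

\paragraph{Outline of the paper.}
Section~\ref{sec:models} recalls the models and the algorithm.
Section~\ref{sec:conv} develops the estimates and ends with the main theorem.
Section~\ref{sec:sharp} contains the example showing sharpness.

\section{Second order variational models and the algorithm}\label{sec:models}

\subsection{Inpainting and denoising models}

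We regard $\X=(\R/2\pi\Z)^m\times\R^n$ as a quotient group of $\Y=\R^{m+n}$ and
mark cyclic and linear parts by the subscripts $\Sp$ and $\R$. The representative
of $t\in\X$ in $[-\pi,\pi)^m\times\R^n$ is denoted by $(t)_\X$. With the Euclidean
norm $|\cdot|$ of $\Y$, the distance on $\X$ is $|(t-t')_\X|$. The image domain is
$\Omega_0=\{1,\dots,N_1\}\times\{1,\dots,N_2\}$, the inpainting region is
$\Omega\subsetneq\Omega_0$, and the data $f$ is given on
$\Omega^C=\Omega_0\setminus\Omega$. For vector-valued images we write
$\|z\|^2=\sum_v|z_v|^2$ and $\|z\|_\infty=\max_v|z_v|$.

A \emph{stencil} is a vector $e\in\Z^{\Omega_0}$ with support $S_e$ and weight
$a_e$, of one of the following kinds:
\begin{itemize}
\item $(-1,1)$ on two pixels differing by $(1,0)$, $(0,1)$, $(1,1)$ or $(1,-1)$,
with weight $\alpha_1$, $\alpha_2$, $\alpha_3/\sqrt2$ or $\alpha_4/\sqrt2$;
\item $(1,-2,1)$ on three consecutive pixels in direction $(1,0)$ or $(0,1)$, with
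weight $\beta_1$ or $\beta_2$;
\item the mixed difference $(-1,1,1,-1)$ on a $2\times2$ square, with weight
$\gamma$.
\end{itemize}
The seven parameters are nonnegative, and $p>0$ is their maximum. We have
$\sum_v|e_v|\le4$ for each $e$ and $\sum_e|e_v|\le20$ for each $v$. Put
$D_ex=\sum_ve_vx_v$. By \cite[Lemma~2.2]{BW}, the functional considered there is
\begin{equation}\label{eq:J}
J(x)=\frac12\sum_{v\in\Omega^C}|(x_v-f_v)_\X|^2+\sum_ea_e|(D_ex)_\X| .
\end{equation}
In the \emph{noisy model}, $J$ is minimized over $\X^{\Omega_0}$, and we call all
pixels \emph{free}. Denoising is the case $\Omega=\emptyset$. In the
\emph{noiseless model}, $x=f$ is imposed on $\Omega^C$, and only the pixels of
$\Omega$ are free. Let $\hat e$ be $e$ with the entries at non-free pixels set to
zero. Stencils with $\hat e=0$ or $a_e=0$ contribute constants and are discarded.

\subsection{The cyclic proximal point algorithm}

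As in~\cite{BW}, the stencils are divided into families $\E_1,\dots,\E_{18}$, each
with pairwise disjoint supports. Let $J_l$ be the part of the second sum
in~\eqref{eq:J} belonging to $\E_l$, and let $J_{19}$ be the data term. The $k$th
cycle of the CPPA takes $x^{(k)}$ to $x^{(k+1)}$ by applying the proximal mappings
of $\lambda_kJ_1,\dots,\lambda_kJ_{18}$ and, in the noisy model,
$\lambda_kJ_{19}$. The word \emph{iterate} includes the intermediate results
within a cycle. Throughout, we assume only
\begin{equation}\label{eq:steps}
\lambda_k>0,\qquad \sum_k\lambda_k=\infty,\qquad \sum_k\lambda_k^2<\infty .
\end{equation}

We use the formulas of \cite[Theorem~3.3, Proposition~3.5]{BW}. If no cyclic
component of $t=(D_ex)_\X$ equals $-\pi$, the step for the stencil $e$ is
single-valued and reads
\begin{equation}\label{eq:prox}
x_v\mapsto x_v-\hat e_v\xi_e,\qquad
\xi_e=\frac{\theta_e\,t}{\|\hat e\|^2},\qquad
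\theta_e=\min\Bigl\{1,\frac{\lambda_ka_e\|\hat e\|^2}{|t|}\Bigr\},
\end{equation}
with $\theta_e=1$ if $t=0$. In particular, $|\xi_e|\le\min\{\lambda_kp,|t|\}$. If
no cyclic component of $(x_v-f_v)_\X$ equals $-\pi$, the data step at
$v\in\Omega^C$ is single-valued and gives $f_v+(x_v-f_v)_\X/(1+\lambda_k)$.

\section{Convergence analysis}\label{sec:conv}

We fix an extension $g\colon\Omega_0\to\X$ of $f$; for denoising, $g=f$. Writing
$v\sim v'$ for neighbors in the eight-neighborhood, we set
\[
d_\infty(g)=\max_{v\sim v'}\bigl|\bigl((g_v-g_{v'})_\X\bigr)_\Sp\bigr|,\qquad
\Lambda(g)=\max_{v\sim v'}|(g_v-g_{v'})_\R| .
\]
The vectors $b_e=(D_eg)_\X$ satisfy $|(b_e)_\Sp|\le2d_\infty(g)$ and
$|(b_e)_\R|\le2\Lambda(g)$. None of the thresholds below depends on $m$ or $n$.

\subsection{Unwrapping}

We unwrap the displacement from $g$, so $g$ itself need not have a lifting. For
$z\in\Y^{\Omega_0}$ vanishing at the non-free pixels, let
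\[
s_e(z)=b_e+D_ez,\qquad
\tilde J(z)=\frac12\sum_{v\in\Omega^C}|z_v|^2+\sum_ea_e|s_e(z)| .
\]
Then $J(g+z)\le\tilde J(z)$. The convex functional $\tilde J$ attains its minimum,
since it is a continuous coercive function of an affine image of $z$. The
\emph{unwrapped CPPA} is the CPPA for the corresponding splitting
$\tilde J=\sum_l\tilde J_l$, started at $z^{(0)}=(x^{(0)}-g)_\X$. Its stencil steps
are given by~\eqref{eq:prox} with $z$ in place of $x$ and $t=s_e(z)$, see
\cite[Lemma~3.1]{BW}. Its data step divides $z_v$, $v\in\Omega^C$, by
$1+\lambda_k$. The next lemma is the standard convex result~\cite{Ber,Bac}. We
include the argument because the data term is not Lipschitz.

\begin{lemma}\label{lem:convex}
The unwrapped CPPA converges to a minimizer of $\tilde J$. There is $L$, depending
only on $\tilde J$ and a bound for $\|z^{(0)}\|_\infty$, such that each step of
the $k$th cycle has length at most $L\lambda_k$, and each minimizer $y$ of
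$\tilde J$ satisfies
\begin{equation}\label{eq:fejer}
\|z^{(k+1)}-y\|^2\le\|z^{(k)}-y\|^2
-2\lambda_k\bigl(\tilde J(z^{(k+1)})-\tilde J(y)\bigr)+L\lambda_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
The stencil steps of a cycle move a pixel by at most $20p\lambda_k$ in total. In
the noisy model this gives
$|z^{(k+1)}_v|\le(|z^{(k)}_v|+20p\lambda_k)/(1+\lambda_k)$ on $\Omega^C$, and hence
$|z_v^{(k)}|\le\max\{|z_v^{(0)}|,20p\}$ there. The data step moves $z_v$ by
$\lambda_k|z_v^{(k+1)}|$, so all steps have length $O(\lambda_k)$. A proximal step
$z\mapsto z^+$ satisfies
$\|z^+-y\|^2\le\|z-y\|^2-2\lambda_k(\tilde J_l(z^+)-\tilde J_l(y))$. For $l\le18$
the function $\tilde J_l$ is Lipschitz, so
$\tilde J_l(z^+)=\tilde J_l(z^{(k+1)})+O(\lambda_k)$. For $l=19$ we have
$z^+=z^{(k+1)}$. Summing over $l$ yields~\eqref{eq:fejer}. By~\eqref{eq:steps},
$\|z^{(k)}-y\|$ converges for every minimizer $y$, and
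$\liminf_k\tilde J(z^{(k)})=\min\tilde J$. Thus some cluster point is a minimizer,
and the whole sequence converges to it.
\end{proof}

We call $z$ \emph{tame} if $\max_e|(b_e)_\Sp|+4\|z_\Sp\|_\infty<\pi$.

\begin{lemma}\label{lem:transfer}
Suppose that all iterates of the unwrapped CPPA are tame. Then all steps of the
CPPA for $J$ are single-valued, and $x^{(k)}=g+z^{(k)}$ converges to $g+z^*$ for a
minimizer $z^*$ of $\tilde J$. If moreover
\begin{equation}\label{eq:nogap}
\inf J\ge\min\tilde J,
\end{equation}
the limit is a global minimizer of $J$. Inequality~\eqref{eq:nogap} holds if $J$
has a global minimizer $x$ for which $(x-g)_\X$ is tame.
\end{lemma}

\begin{proof}
If $z$ is tame and $x=g+z$, then $(x-g)_\X=z$ and $(D_ex)_\X=s_e(z)$, and no cyclic
component of these vectors equals $-\pi$. Hence $J(x)=\tilde J(z)$, and the steps
of the two algorithms at $x$ and $z$ agree. This gives the last claim and, by
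induction and Lemma~\ref{lem:convex}, the first. Under~\eqref{eq:nogap},
$J(g+z^*)\le\tilde J(z^*)\le\inf J$.
\end{proof}

From now on, $P$ is either the projection of $\Y$ onto the cyclic components or
the identity, and
\[
u=Pz,\qquad \eta=\max_e|Pb_e| .
\]
By~\eqref{eq:prox}, the step for one family $\E_l$ changes $u_v$ by at most
$\max_e|Ps_e(z)|\le\eta+4\|u\|_\infty$. The data step does not increase $|u_v|$.
Consequently, all iterates of the $k$th cycle satisfy
\begin{equation}\label{eq:growth}
\|u\|_\infty+\eta\le5^{18}\bigl(\|u^{(k)}\|_\infty+\eta\bigr).
\end{equation}

\subsection{Localized energy estimates}

For a weight $\omega\colon\Omega_0\to[0,\infty)$, put
$\|u\|_\omega^2=\sum_v\omega_v|u_v|^2$ and $\omega_e=\min_{v\in S_e}\omega_v$. With
the convention $0/0=0$, define
\[
T_l=p\sum_{e\in\E_l}\omega_e|Pb_e|,\qquad
\kappa_l=p\Bigl(\sum_{e\in\E_l}\sum_{v\in S_e}
e_v^2\,\frac{(\omega_v-\omega_e)^2}{\omega_v}\Bigr)^{1/2},
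\]
and let $T=\sum_lT_l$ and $\kappa=\sum_l\kappa_l$. The supports within $\E_l$ are
disjoint, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
p\sum_{e\in\E_l}\sum_{v\in S_e}(\omega_v-\omega_e)|e_v||u_v|
\le\kappa_l\|u\|_\omega .
\end{equation}

\begin{lemma}\label{lem:step}
Let $z\mapsto z^+$ be an unwrapped step for $\E_l$ in which $|\xi_e|\le\mu p$ for
all $e\in\E_l$. With $\Delta_e=\theta_e|Ps_e(z)|^2/\|\hat e\|^2$, we have
\[
\|u^+\|_\omega^2+\sum_{e\in\E_l}\omega_e\Delta_e
\le\|u\|_\omega^2+2\mu T_l+\mu\kappa_l\bigl(\|u\|_\omega+\|u^+\|_\omega\bigr).
\]
\end{lemma}

\begin{proof}
For $v\in S_e$ we have $|u_v^+|^2-|u_v|^2=-e_v\langle P\xi_e,u_v+u_v^+\rangle$; at a
non-free pixel both sides vanish. Multiply by
$\omega_v=\omega_e+(\omega_v-\omega_e)$ and sum over $S_e$. Since
$s_e(z^+)=(1-\theta_e)s_e(z)$, the terms with the factor $\omega_e$ add up to
\[
-\omega_e\bigl\langle P\xi_e,(2-\theta_e)Ps_e(z)-2Pb_e\bigr\rangle
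\le-\omega_e\Delta_e+2\mu p\,\omega_e|Pb_e| .
\]
Now sum over $e\in\E_l$ and apply~\eqref{eq:CS} to $u$ and $u^+$ for the remaining
terms.
\end{proof}

Global minimizers satisfy a similar inequality. They are not yet known to be
tame, and multiplying by a smooth cutoff could create jumps. We therefore cut
sharply along level sets of $\omega$ and average.

\begin{lemma}\label{lem:min}
Let $x$ be a global minimizer of $J$, let $u=P(x-g)_\X$ and $t_e=(D_ex)_\X$, and let
$M>0$ satisfy $M\ge\max_e|t_e|$. Then
\[
\frac12\sum_{v\in\Omega^C}\omega_v|u_v|^2+\frac1{2M}\sum_ea_e\omega_e|Pt_e|^2
\le T+\kappa\|u\|_\omega .
\]
\end{lemma}

\begin{proof}
For $A\subset\Omega_0$, the image $x'=x-1_Au$ is admissible. Its data term is
smaller than that of $x$ by $\frac12\sum_{A\cap\Omega^C}|u_v|^2$. If
$S_e\subset A$, then $(D_ex')_\X=Pb_e+(I-P)t_e$, whose norm is at most
$|Pb_e|+|t_e|-|Pt_e|^2/(2M)$. For the other stencils,
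$|(D_ex')_\X|\le|t_e|+\sum_{v\in A}|e_v||u_v|$. Thus $J(x)\le J(x')$ implies
\[
\frac12\sum_{v\in A\cap\Omega^C}|u_v|^2+\frac1{2M}\sum_{S_e\subset A}a_e|Pt_e|^2
\le p\sum_{S_e\subset A}|Pb_e|+p\sum_{S_e\not\subset A}\sum_{v\in A}|e_v||u_v| .
\]
Take $A=\{\omega>\tau\}$ and integrate over $\tau>0$. We have $S_e\subset A$
exactly for $\tau<\omega_e$. We have both $v\in A$ and $S_e\not\subset A$ exactly
for $\omega_e\le\tau<\omega_v$. The claim follows from~\eqref{eq:CS}.
\end{proof}

The next lemma is where the dimension of the image domain enters.

\begin{lemma}\label{lem:weight}
For every $v_0\in\Omega_0$ and $R\ge2$ there is a positive weight with
$\omega_{v_0}=1$ and $\omega_v\le(1+|v-v'|_\infty)^4\omega_{v'}$ for all $v,v'$,
such that, with an absolute constant $C$,
\[
\sum_v\omega_v\le CR^2,\qquad T\le Cp\,\eta R^2,\qquad
\kappa\le\frac{Cp}{\sqrt{\log R}} .
\]
\end{lemma}

\begin{proof}
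Let $\zeta(t)=\log(1+R^2/t^2)/\log(1+R^2)$ for $t\ge1$, and put
$\omega_v=\zeta(1+|v-v_0|_\infty)^2$. The function $\zeta$ decreases and
$t^2\zeta(t)$ increases, which gives the comparison of $\omega_v$ and
$\omega_{v'}$. Moreover,
\[
\zeta(t)\le\min\{1,R^2t^{-2}\},\qquad
|\zeta'(t)|\le\frac{\min\{t^{-1},R^2t^{-3}\}}{\log R}.
\]
At most $8t$ pixels satisfy $1+|v-v_0|_\infty=t$. Hence $\sum_v\omega_v\le CR^2$,
and the bound for $T$ follows. For such a pixel $v$ and $S_e\ni v$,
\[
\frac{(\omega_v-\omega_e)^2}{\omega_v}\le4(\sqrt{\omega_v}-\sqrt{\omega_e})^2
\le4\bigl(\zeta(t)-\zeta(t+2)\bigr)^2 .
\]
Therefore
$\kappa_l^2\le Cp^2(\log R)^{-2}\bigl(\sum_{t\le R}t^{-1}+\sum_{t>R}R^4t^{-5}\bigr)
\le Cp^2/\log R$.
\end{proof}

\subsection{Estimates for denoising}

\begin{lemma}\label{lem:denoise}
Consider denoising. Let $\omega$ be any weight, and let $B>0$ satisfy
$B\ge\kappa+\sqrt T$ and $B\ge\|u^{(0)}\|_\omega$. Then $\|u^{(k)}\|_\omega\le B$
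for all $k$, and all iterates of the $k$th cycle satisfy
$\|u\|_\omega\le(1+\lambda_k)B$. Every global minimizer $x$ of $J$ satisfies
$\|P(x-f)_\X\|_\omega\le2B$.
\end{lemma}

\begin{proof}
Suppose $\|u^{(k)}\|_\omega\le B$. Let $\psi_l$ be the maximum of $B$ and the value
of $\|u\|_\omega$ after $l\le18$ steps of the cycle. If $\psi_l>\psi_{l-1}$, then
Lemma~\ref{lem:step} with $\mu=\lambda_k$ gives
$\psi_l^2-\psi_{l-1}^2\le2\lambda_kT_l+\lambda_k\kappa_l(\psi_l+\psi_{l-1})$. So in
any case $\psi_l-\psi_{l-1}\le\lambda_k(T_l/B+\kappa_l)$. As $T/B+\kappa\le B$, we
get $\psi_l\le(1+\lambda_k)B$. The data step divides $u$ by $1+\lambda_k$, which
completes the induction. For a minimizer, Lemma~\ref{lem:min} gives
$\frac12\|u\|_\omega^2\le T+\kappa\|u\|_\omega$, whence
$\|u\|_\omega\le2\kappa+\sqrt{2T}\le2B$.
\end{proof}

The two simplest weights already give an explicit criterion. As in~\cite{BW}, let
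$d_1(f)=\sum_v\max_{v'\sim v}|((f_v-f_{v'})_\X)_\Sp|$.

\begin{proposition}\label{prop:explicit}
Consider denoising with $x^{(0)}=f$. The CPPA converges to a global minimizer of
$J$ if
\begin{equation}\label{eq:explicit}
\max_e|(b_e)_\Sp|+4\max\{2,1+\|\lambda\|_\infty\}\,
\min\bigl\{20p,\sqrt{10p\,d_1(f)}\bigr\}<\pi .
\end{equation}
\end{proposition}

\begin{proof}
Let $P$ be the cyclic projection. The indicator function of a pixel is a weight
with $T=0$ and $\kappa\le20p$. The weight $\omega\equiv1$ has $\kappa=0$ and
$T\le10p\,d_1(f)$: each of the four kinds of first differences contributes at most
$p\,d_1(f)$, and each of the three kinds of second differences at most twice as
much. A global minimizer exists because $J$ has compact sublevel sets. By
Lemma~\ref{lem:denoise} and~\eqref{eq:explicit}, its displacement and all iterates
are tame, and Lemma~\ref{lem:transfer} applies.
\end{proof}

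\begin{remark}
For denoising, the hypotheses of \cite[Theorem~3.14]{BW} imply
$d_\infty(f)<\varepsilon/4$, $p\,d_1(f)\le\varepsilon^2/1280$ and
$\|\lambda\|_\infty<1$ for some $\varepsilon<\pi/32$. The left-hand side
of~\eqref{eq:explicit} is then below $\pi/16$. Condition~\eqref{eq:explicit} also
admits arbitrary data with $\max_e|(b_e)_\Sp|<\pi$, including data with vortices,
when $p$ is small in terms of this gap and $\|\lambda\|_\infty$.
\end{remark}

\subsection{Estimates for inpainting}

On $\Omega$ there is no data term to pull $u$ back to zero. We replace it by the
dissipation terms $\Delta_e$ of the first order stencils. Assume
$a:=\min\{\alpha_1,\alpha_2\}>0$. Let $r$ be such that every pixel is joined to
$\Omega^C$ by a path of at most $r$ horizontal and vertical edges.

\begin{lemma}\label{lem:inpaint}
There is $C_1$, depending only on $r$ and $p/a$, with the following property in
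both models. Let $M\ge\max\{p,\eta\}$ and $R\ge2$, and put
\[
Q=\frac{M}{\sqrt{\log R}}+R\sqrt{M\eta}.
\]
\begin{itemize}
\item[(a)] If $z^{(0)}=0$ and $\max_e|s_e(z)|\le M$ for all iterates $z$ of the
cycles $0,\dots,k-1$, then $\|u^{(k)}\|_\infty\le C_1Q$.
\item[(b)] If $x$ is a global minimizer of $J$ with $\max_e|(D_ex)_\X|\le M$, then
$\|P(x-g)_\X\|_\infty\le C_1Q$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $C$ denotes constants depending only on $r$ and $p/a$. Fix $v_0$ and
take the weight of Lemma~\ref{lem:weight}. Since $|u_{v_0}|\le\|u\|_\omega$, it
suffices to bound $\|u\|_\omega$. We have
\begin{equation}\label{eq:Q}
\frac Ma\,\kappa\le CQ,\qquad \frac Ma\,T\le CQ^2,\qquad
\eta^2\sum_v\omega_v\le CQ^2 .
\end{equation}
For each pixel $v$ choose a shortest path $\Gamma_v$ of horizontal and vertical
edges from $v$ to $\Omega^C$, and call its endpoint $v^*$. Every edge of $\Gamma_v$
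contains a pixel of $\Omega$, so it is a stencil with $a_e\ge a$ and
$1\le\|\hat e\|^2\le2$.

(a) Consider a cycle $j<k$ and put $\tau=\min\{1,\lambda_ja/M\}$. The edges of the
paths have $\theta_e\ge\tau$. Lemma~\ref{lem:step} applies with
$\mu=\min\{\lambda_j,M/p\}\le\tau M/a$. Let $u'$ be the value of $u$ after the $18$
stencil steps. For $v\in\Omega^C$, let $\Delta_v$ be the decrease of $|u_v|^2$ in
the data step. Since $\tau\le\min\{1,\lambda_j\}$,
\[
\Delta_v\ge\frac{\lambda_j}{1+\lambda_j}|u'_v|^2\ge\frac\tau2|u_v'|^2 .
\]
In the noiseless model this holds with $\Delta_v=0$, because $u_v'=0$. Put
$\mathcal D=\sum_e\omega_e\Delta_e+\sum_{v\in\Omega^C}\omega_v\Delta_v$. Let
$\varphi$ be the maximum of $\|u\|_\omega$ over the iterates of the cycle,
including the first and the last. Summing Lemma~\ref{lem:step} over $l$ and
using~\eqref{eq:Q} gives
\begin{equation}\label{eq:cycle}
\|u^{(j+1)}\|_\omega^2+\mathcal D\le\|u^{(j)}\|_\omega^2+C\tau(Q^2+Q\varphi).
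\end{equation}

Next we bound $\mathcal D$ from below. The step for a stencil $e$ changes each
$u_v$ by at most $\|\hat e\||P\xi_e|\le\sqrt{\Delta_e}$. At the moment when an edge
$e$ of $\Gamma_v$ is processed, $|D_eu|\le\eta+\sqrt{2\Delta_e/\tau}$. Finally,
$|u'_{v^*}|\le\sqrt{2\Delta_{v^*}/\tau}$. Add these bounds along $\Gamma_v$,
together with the displacements of its pixels during the stencil steps. As the
data step does not increase $|u_v|$, every iterate of the cycle satisfies
\[
|u_v|\le r\eta+\frac C{\sqrt\tau}\Bigl(\sqrt{\Delta_{v^*}}
+\sum_{e:\,S_e\text{ meets }\Gamma_v}\sqrt{\Delta_e}\Bigr).
\]
There are at most $C$ terms on the right, and each occurs for at most $C$ pixels
$v$. For these terms, $\omega_v\le C\omega_{v^*}$ and $\omega_v\le C\omega_e$.
Squaring and summing with the weights $\omega_v$ therefore yields
$\tau\varphi^2\le C(\mathcal D+\tau Q^2)$. Together with~\eqref{eq:cycle},
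\[
\|u^{(j+1)}\|_\omega^2\le\|u^{(j)}\|_\omega^2
+\tau\bigl(CQ^2+CQ\varphi-\varphi^2/C\bigr).
\]
Choose $C_1$ so that the bracket is negative for $\varphi>C_1Q$. Then either
$\|u^{(j+1)}\|_\omega\le\|u^{(j)}\|_\omega$ or
$\|u^{(j+1)}\|_\omega\le\varphi\le C_1Q$. Since $u^{(0)}=0$, this proves (a).

(b) Let $u=P(x-g)_\X$ and $t_e=(D_ex)_\X$. The triangle inequality in $\X$, or in
its cyclic factor, gives $|u_v|\le|u_{v^*}|+\sum_{e\in\Gamma_v}(|Pt_e|+\eta)$.
Square and sum as before, and apply Lemma~\ref{lem:min}, $M\ge a$
and~\eqref{eq:Q}:
\[
\|u\|_\omega^2\le C\,\frac Ma\bigl(T+\kappa\|u\|_\omega\bigr)+CQ^2
\le CQ^2+CQ\|u\|_\omega .
\]
This proves (b) after enlarging $C_1$.
\end{proof}

\subsection{Estimates independent of the parameters}

For $h\in\mathbb N$ let $\W=\{0,\pm1,\pm2\}^h\setminus\{0\}$. The first lemma is the
boundedness principle of~\cite{ADW,Mes}; see also~\cite{BT}. We need it uniformly
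in the offsets, so we give a proof. Like Meshulam's, it is an induction on the
dimension.

\begin{lemma}\label{lem:orbit}
There is $C_h$ with the following property. If $y^0=0\in\R^h$ and
\[
y^i=y^{i-1}-\theta_i\bigl(\langle w_i,y^{i-1}\rangle+b_i\bigr)\frac{w_i}{\|w_i\|^2},
\qquad w_i\in\W,\quad \theta_i\in[0,1],\quad |b_i|\le\eta,
\]
then $\|y^i\|\le C_h\eta$ for all $i$.
\end{lemma}

\begin{proof}
Each step is a convex combination of the identity and an affine projection. Hence
$y^i$ is a convex combination of points reached by unrelaxed steps, and we may
assume $\theta_i=1$. After normalizing and scaling, the $w_i$ lie in a fixed
finite set of unit vectors and $|b_i|\le1$. Then
\begin{equation}\label{eq:pyth}
\|y^i\|^2=\|y^{i-1}\|^2-\langle w_i,y^{i-1}\rangle^2+b_i^2 .
\end{equation}
We show that there are constants $c_d$ such that, for any starting point,
$\|y^k\|^2\le\|y^0\|^2+c_d$ whenever $U=\operatorname{span}(w_1,\dots,w_k)$ has
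dimension at most $d$. Take $c_0=0$. In the induction step we may assume that
$\|y^k\|=\max_{i\le k}\|y^i\|$ (truncate the sequence), that $\dim U=d$, and that
$y^0\in U$ (the orthogonal component never changes).

Let $j$ be maximal such that $w_{j+1},\dots,w_k$ span $U$, and put $c=c_{d-1}+1$.
The induction hypothesis and~\eqref{eq:pyth} give
$\|y^k\|^2-c\le\|y^i\|^2\le\|y^k\|^2$ for $j\le i\le k$. Hence
$\langle w_{i+1},y^i\rangle^2\le c+1$ for $j\le i<k$. Let
$U_i=\operatorname{span}(w_{j+1},\dots,w_i)$, and let $q_i$ be the norm of the
projection of $y^j$ onto $U_i$; thus $q_j=0$. Since $y^i-y^j\in U_i$, the
projection of $y^i$ onto $U_i$ has squared norm at most $q_i^2+c$. It follows that
$\|y^i-y^j\|\le2q_i+\sqrt c$ and
$|\langle w_{i+1},y^j\rangle|\le2q_i+2\sqrt{c+1}$.

If $w_{i+1}\in U_i$, then $q_{i+1}=q_i$. Otherwise the distance of $w_{i+1}$ from
$U_i$ is at least some $\sigma>0$ depending only on $h$, and so
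$q_{i+1}\le q_i+(3q_i+2\sqrt{c+1})/\sigma$. The second case occurs $d$ times.
Therefore $\|y^j\|=q_k$ is bounded in terms of $c$ and $h$, and so is
$\|y^k\|^2\le q_k^2+c$.
\end{proof}

The second lemma says that, for small offsets, a real configuration can match or
improve all residuals of a cyclic configuration simultaneously.

\begin{lemma}\label{lem:wrap}
There is $\eta_h>0$ such that for every $y\in\R^h$ there is $y'\in\R^h$ with
\[
|b+\langle w,y'\rangle|\le\operatorname{dist}\bigl(b+\langle w,y\rangle,2\pi\Z\bigr)
\qquad\text{for all }w\in\W\text{ and }|b|\le\eta_h .
\]
\end{lemma}

\begin{proof}
Let $t_w\in[-\pi,\pi)$ be congruent to $\langle w,y\rangle$ modulo $2\pi$. For each
$Z\subset\W$, fix a basis of the linear relations $\sum_{w\in Z}k_ww=0$ consisting
of integer relations. For each of them $\sum_Zk_wt_w\in2\pi\Z$, so this sum
vanishes if $\max_Z|t_w|$ is small enough. The system
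$\langle w,y'\rangle=t_w$, $w\in Z$, is then solvable. Taking its solution of least
norm, we find $C=C(h)\ge1$ with the following property: if
$\max_Z|t_w|\le\epsilon\le1/C$, there is a solution with
$|\langle w,y'\rangle|\le C\epsilon$ for all $w\in\W$.

Put $\eta_h=(C+2)^{-|\W|-1}$ and $\epsilon_i=(C+2)^i\eta_h$. For some
$0\le i\le|\W|$, no $|t_w|$ lies in $(\epsilon_i,\epsilon_{i+1}]$. Choose $y'$ as
above for $Z=\{w:|t_w|\le\epsilon_i\}$. For $w\in Z$ the claim holds with equality,
since $|b+t_w|<\pi$. For $w\notin Z$,
\[
|b+\langle w,y'\rangle|\le(C+1)\epsilon_i=\epsilon_{i+1}-\epsilon_i
\le|t_w|-|b|\le\operatorname{dist}(b+t_w,2\pi\Z).\qedhere
\]
\end{proof}

\subsection{The main theorem}

A \emph{hole} is a connected component of $\Omega$, where two pixels count as
adjacent if they lie in the support of a common stencil. Let $h$ be the largest
cardinality of a hole in the noiseless model, and let $h=N_1N_2$ in the noisy
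model.

\begin{theorem}\label{thm:main}
Let $\lambda$ be any sequence satisfying~\eqref{eq:steps}, and let $g$ be an
extension of $f$ with $d_\infty(g)\le\delta$. In each of the following cases, all
steps of the CPPA are single-valued, $x^{(k)}$ converges to a global minimizer of
$J$, and $\min J=\min\tilde J$.
\begin{itemize}
\item[(i)] The problem is denoising,
$\|((x^{(0)}-f)_\X)_\Sp\|_\infty\le\delta$, and
\[
\delta=\exp\bigl(-C(1+p)^2\bigr)
\]
with a suitable absolute constant $C$. The linear components of $f$ and $x^{(0)}$
are arbitrary.
\item[(ii)] The model is noisy or noiseless, $x^{(0)}=g$,
$a=\min\{\alpha_1,\alpha_2\}>0$, every pixel is within $r$ horizontal and vertical
edges of $\Omega^C$, and
\[
\delta=\exp\bigl(-C(1+p+\Lambda(g))^2\bigr)
\]
with a suitable constant $C$ depending only on $r$ and $p/a$.
\item[(iii)] The model is noisy or noiseless, $x^{(0)}=g$, and $\delta=\delta_h$ is
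a suitable positive constant depending only on $h$. The regularization parameters
and the linear components are arbitrary.
\end{itemize}
\end{theorem}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:transfer}. In cases (i) and (ii), $J$
has compact sublevel sets and hence a global minimizer $x$.

(i) Let $P$ be the cyclic projection, so that $\eta\le2\delta$. For $A\ge1$ put
$R=\exp(A(1+p)^2)$ and $\delta=R^{-4}$. For each of the weights in
Lemma~\ref{lem:weight}, Lemma~\ref{lem:denoise} applies with
\[
B=C\Bigl(\frac p{\sqrt{\log R}}+R\sqrt{p\delta}+R\delta\Bigr)\le\frac{C'}{\sqrt A},
\]
where $C$ and $C'$ are absolute. As $v_0$ is arbitrary,
$\|u^{(k)}\|_\infty\le B$ for all $k$ and $\|P(x-f)_\X\|_\infty\le2B$. If $A$ is a
large enough absolute constant, then $(x-f)_\X$ is tame, and by~\eqref{eq:growth}
so are all iterates.

(ii) We apply Lemma~\ref{lem:inpaint} twice. First let $P$ be the identity. Since
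$\delta\le1$, we have $\eta\le2(1+\Lambda(g))$. Put $G=4\cdot5^{18}$ and fix $R\ge2$
with $GC_1/\sqrt{\log R}\le1/4$. There is then $C_2\ge2$, depending only on $r$ and
$p/a$, such that
\begin{equation}\label{eq:boot}
G(C_1Q+\eta)\le M/2\qquad\text{for all }M\ge M_0:=C_2(1+p+\Lambda(g)).
\end{equation}
Suppose that $\max_e|s_e(z)|\le M_0$ throughout the cycles $0,\dots,k-1$. By
Lemma~\ref{lem:inpaint}(a) with $M=M_0$, \eqref{eq:growth} and~\eqref{eq:boot}, the
iterates of cycle $k$ satisfy
\[
|s_e(z)|\le\eta+4\|z\|_\infty\le G(C_1Q+\eta)\le M_0/2 .
\]
By induction, $\max_e|s_e(z)|\le M_0$ for all iterates. For the minimizer, suppose
that $M:=\max_e|(D_ex)_\X|>M_0$. Then Lemma~\ref{lem:inpaint}(b)
and~\eqref{eq:boot} give $M\le\eta+4C_1Q\le M/2$, a contradiction.

Now let $P$ be the cyclic projection, so that $\eta\le2\delta$. Take $M=M_0$,
$R=\exp(AM_0^2)$ and $\delta=R^{-4}$, with $A\ge1$. The hypotheses of both parts of
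Lemma~\ref{lem:inpaint} have just been verified, and
$Q\le A^{-1/2}+\sqrt{2M_0}/R\le3A^{-1/2}$. If $A$ is large enough in terms of
$C_1$, then $(x-g)_\X$ is tame, and by~\eqref{eq:growth} so are all iterates.

(iii) In the noiseless model, both functionals and the algorithm decouple over the
holes. In the noisy model we treat $\Omega_0$ as a single block. On each block,
padded with zeros if necessary, the vectors $\hat e$ and the unit vectors belong
to $\W$. For a unit vector $\nu\in\R^m$, the numbers $\langle\nu,(z_v)_\Sp\rangle$
evolve as in Lemma~\ref{lem:orbit} with $\eta=2\delta$. Here a data step uses a
unit vector, offset $0$ and $\theta=\lambda_k/(1+\lambda_k)$. Thus
$\|z_\Sp\|_\infty\le2C_h\delta$ for all iterates, and they are tame if
$(2+8C_h)\delta<\pi$.

Assume also $2\delta\le\eta_h$. Given any admissible image $x$, apply
Lemma~\ref{lem:wrap} to every cyclic component of $(x-g)_\X$ on every block, and
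keep the linear components. For the resulting $z$, each coordinate of $s_e(z)$ and
$z_v$ is at most as large in modulus as the corresponding coordinate of
$(D_ex)_\X$ and $(x_v-g_v)_\X$. Hence $\tilde J(z)\le J(x)$, which
proves~\eqref{eq:nogap}.
\end{proof}

\begin{remark}
If $g$ is a nearest neighbor extension for the $\ell^1$ distance, then
$d_\infty(g)$ and $\Lambda(g)$ are bounded by the corresponding differences of $f$
between known pixels at distance at most $2r+2$. So the hypothesis in (ii) is a
local condition on the data, and the holes may be arbitrarily long. In the
noiseless model, dividing all parameters by $p$ and multiplying $\lambda$ by $p$
changes neither iterates nor minimizers. There, $1+p+\Lambda(g)$ can be replaced
by $1+\Lambda(g)$.
\end{remark}

\section{Sharpness of the threshold for denoising}\label{sec:sharp}

The exponential dependence on $p$ is a property of the model. A second difference
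can act as a lever that halves a displacement, and a linear channel with large
jumps can switch off all stencils that would resist this motion. We arrange a
chain of about $(p/500)^2$ stages of such levers.

\begin{theorem}\label{thm:sharp}
There are $c,p_0>0$ such that the following holds for $p\ge p_0$. Let
$\X=\Sp^1\times\R$ and $\alpha_3=\alpha_4=\beta_1=p$, and let the other parameters
lie in $[0,p]$. There are an image domain, data $f$, and a strict local minimizer
$\bar x$ of the denoising functional $J$ such that
\[
d_\infty(f)\le e^{-cp^2},\qquad
\|((\bar x-f)_\X)_\Sp\|_\infty\le e^{-cp^2},\qquad
\min J<J(\bar x)=\min\tilde J .
\]
If $x^{(0)}$ is sufficiently close to $\bar x$ and $\|\lambda\|_2$ is sufficiently
small, the CPPA converges to $\bar x$.
\end{theorem}

\begin{proof}
\emph{Step 1: the levers.} Let $p\ge500$, $\epsilon=500/p$,
$K=\lfloor\epsilon^{-2}\rfloor$ and $W_k=\lceil\epsilon2^k\rceil$. Then
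$W_k\le W_{k+1}\le2W_k$. Put $c_1=1$ and $c_{k+1}=c_k+4W_k+1$, so that
$c_k\equiv k\pmod2$. A \emph{ray} consists of $2^K$ consecutive points of $\Z^2$ in
a diagonal direction. Let $B_0=\{(i,j):i\le0\}$ and
\[
B_k=\{(i,j):c_k\le i<c_{k+1},\ 1\le j\le5W_k,\ i+j\equiv k\!\!\pmod 2\},
\qquad1\le k<K .
\]
Let $B_K$ be the union of the \emph{terminal rays}, which start at $(c_K,2\nu)$,
$1\le\nu\le W_K$, and run in direction $(1,1)$. Define $\chi=2^{-k}$ on $B_k$ for
$0\le k\le K$, and $\chi=0$ elsewhere.

The \emph{initial rays} start at $(0,2\nu)$, $1\le\nu\le W_1$, run in direction
$(-1,1)$, and lie in $B_0$. For $1\le k\le K$, the \emph{ground rays} of stage $k$
start at $(c_k+1,2\nu)$, $1\le\nu\le W_k$, and run in direction $(1,-1)$. On them,
$c_k<i+j\le c_k+2W_k+1<c_{k+1}$ and $i+j\not\equiv k\pmod 2$. Their points with
$j\ge1$ therefore have $c_k<i<c_{k+1}$, and $\chi=0$ on all ground rays. All rays
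are pairwise disjoint. We take for $\Omega_0$ a rectangle containing
$B_1,\dots,B_K$ and all rays, and set $Z=\{e:D_e\chi=0\}$.

The \emph{levers} of stage $k$ are the second differences in direction $(1,0)$
centered at $(c_k,2\nu)$, $1\le\nu\le W_k$. On their supports $\chi$ has the values
$(2^{1-k},2^{-k},0)$, so they belong to $Z$.

\emph{Step 2: a linear functional with tiny coefficients.} For
$y\in\R^{\Omega_0}$, let $X_k$, $Y_k$ and $G_k$ be the means of $y$ over the left,
middle and right pixels of the levers of stage $k$. Let $\bar X$, $\bar Y$ and
$\bar G_k$ be its means over the initial rays, the terminal rays, and the ground
rays of stage $k$. Define $\rho\in\R^{\Omega_0}$ by
\[
\langle\rho,y\rangle=2^K\bar Y-\bar X-\sum_{k=1}^K2^{k-1}\bar G_k .
\]
Since $2^k/W_k\le1/\epsilon$ and the rays are disjoint,
$\|\rho\|_\infty\le2^{-K}/\epsilon$. We claim that
\begin{equation}\label{eq:stress}
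\rho=\sum_{e\in Z}\sigma_e\,e,\qquad|\sigma_e|\le1/\epsilon,
\end{equation}
where $\sigma_e\neq0$ only for levers and diagonal edges. We start from the
identity
\[
2^KY_K-X_1-\sum_{k=1}^K2^{k-1}G_k
=-\sum_{k=1}^K2^{k-1}(X_k-2Y_k+G_k)+\sum_{k=1}^{K-1}2^k(X_{k+1}-Y_k).
\]
Here $X_k-2Y_k+G_k$ is the mean of $D_ey$ over the $W_k$ levers of stage $k$.

To treat $X_{k+1}-Y_k$, join $(c_k,2\nu)$ to $(c_{k+1}-1,2\nu')$ for all
$\nu\le W_k$ and $\nu'\le W_{k+1}$. Use $2W_k+\nu'-\nu$ steps in direction $(1,1)$,
followed by $2W_k+\nu-\nu'$ steps in direction $(1,-1)$. The highest point has
$j=2W_k+\nu+\nu'\le5W_k$, so the path stays in $B_k$. An ascending edge determines
$\nu$, and a descending edge determines $\nu'$. Averaging the telescoping sums
writes $X_{k+1}-Y_k$ as a combination of differences along edges in $B_k$, with
coefficients of modulus at most $1/W_k$.

In the same way, $\bar X-X_1$, $\bar Y-Y_K$ and $\bar G_k-G_k$ are combinations of
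differences along the respective rays. Their coefficients have modulus at most
$1/W_1$, $1/W_K$ and $1/W_k$. All these families of stencils are disjoint and lie
in $Z$, which proves~\eqref{eq:stress}.

Put $\chi'=\chi-1_{B_0}$. Then $\langle\rho,\chi'\rangle=1$. For $1\le k<K$ we have
$|B_k|\le25W_k^2\le50(\epsilon^24^k+1)$, and $|B_K|=2^KW_K\le4^K$. Hence
\begin{equation}\label{eq:mass}
\|\chi'\|^2\le50K\epsilon^2+\tfrac{50}3+1\le68 .
\end{equation}

\emph{Step 3: the data.} For $\Theta>0$ define
\[
f_\Sp=250\rho,\qquad
f_\R=\Theta\chi+\sum_{e\notin Z}a_e\operatorname{sgn}(D_e\chi)\,e,\qquad
\bar x=(0,\Theta\chi).
\]
For suitable $c$ and $p_0$ we have $2\|f_\Sp\|_\infty\le p2^{-K}\le e^{-cp^2}$, which
gives the first two assertions. Regard $f$ and $\bar x$ as $\R^2$-valued. For large
$p_0$, we have $b_e=D_ef$, and $\bar z=\bar x-f$ is tame. By~\eqref{eq:stress},
$\bar z_v+\sum_ee_vq_e=0$ for all $v$, where
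\[
q_e=(250\sigma_e,0)\quad(e\in Z),\qquad
q_e=\bigl(0,a_e\operatorname{sgn}(D_e\chi)\bigr)\quad(e\notin Z).
\]
If $\sigma_e\ne0$, then $250|\sigma_e|\le p/2\le a_e$. Therefore each $q_e$ is a
subgradient of $a_e|\cdot|$ at $s_e(\bar z)=(0,\Theta D_e\chi)$. So $\bar z$ is the
minimizer of the strictly convex functional $\tilde J$. Tameness is an open
condition, and hence $\bar x$ is a strict local minimizer of $J$ with
$J(\bar x)=\min\tilde J$. If $x^{(0)}$ is close to $\bar x$ and $\|\lambda\|_2$ is
small, Lemma~\ref{lem:convex} keeps all unwrapped iterates close to $\bar z$. Then
$x^{(k)}\to\bar x$ by Lemma~\ref{lem:transfer}.

\emph{Step 4: a better image.} Let $x'=(2\pi\chi\bmod2\pi,\ \Theta\chi)$. Its cyclic
part is also represented by $2\pi\chi'$. By~\eqref{eq:mass}, the data term of $x'$
minus that of $\bar x$ is at most
\[
\tfrac12\|2\pi\chi'-250\rho\|^2-\tfrac12\|250\rho\|^2\le136\pi^2-500\pi<-200 .
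\]
The corresponding difference of the regularizers is at most
$\bigl(\sqrt{\Theta^2+4\pi^2}-\Theta\bigr)\sum_ea_e|D_e\chi|$. This tends to $0$ as
$\Theta\to\infty$, so $J(x')<J(\bar x)$ for large $\Theta$.
\end{proof}

\section*{Discussion and Future Research}

The analysis in~\cite{BLSW,BW} controls each pixel through the energy of the whole
image, and each iterate through the sum of the squared step sizes. Conditions (B)
and (C) come from these two estimates, and Theorem~\ref{thm:main} avoids both.
Together with Theorem~\ref{thm:sharp}, it shows that the largest threshold for
which Theorem~\ref{thm:main}(i) holds has logarithm of exact order $-p^2$ as
$p\to\infty$. The same is true of the largest threshold that guarantees
$\min J=\min\tilde J$ for denoising, a statement that involves no initialization.

Several questions remain. The example of Section~\ref{sec:sharp} uses a linear
channel of large amplitude and does not start the algorithm at $x^{(0)}=f$. We have
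not determined the best threshold for this particular initialization, or for purely
cyclic data. We also do not know whether the dependence on $\Lambda(g)$ in
Theorem~\ref{thm:main}(ii) is necessary. Finally, Lemma~\ref{lem:weight} uses that
the grid is two-dimensional, so three-dimensional grids with large parameters need
another argument.

\end{document}
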